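\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\CD}{CD}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\DSPACE}{\mathrm{DSPACE}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Space Needed to Replace a Distribution by a Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In algorithmic statistics every distribution can be replaced by a finite set that explains the data equally well. Milovanov showed that this remains true for space-bounded algorithms if the space may grow polynomially. We ask how much space the replacement really needs, for distributions sampled in bounded space and unbounded time.

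We prove that uniform distributions can be replaced by sets in linear space if and only if $\NSPACE(n)=\DSPACE(n)$. More generally, their replacement needs exactly the space needed to simulate nondeterministic linear space deterministically. For arbitrary distributions the same holds with bounded-error probabilistic linear space (without a time bound) in place of nondeterministic space. Moreover, if the replacement is impossible with logarithmic loss, then for every $\varepsilon>0$ and infinitely many lengths $n$ it loses $(1-\varepsilon)n$ bits. The proof uses a pseudorandom generator whose reconstruction needs only linear advice and linear space.
\end{abstract}

\section{Introduction}
We first recall why algorithmic statistics works with sets, and then state our question and the answer. Strings are binary, logarithms are to base $2$, and $H(P)$ is the Shannon entropy of a distribution $P$.

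\subsection{Sets and Distributions as Models}
A finite set $A\ni x$ is a good explanation of a string $x$ if $\C(A)+\log|A|$ is close to $\C(x)$, where $\C$ is Kolmogorov complexity. For a distribution $P$ the corresponding quantity is $\C(P)-\log P(x)$. Without resource bounds, distributions are no better than sets: one replaces $P$ by the set of strings whose probability is at least about $P(x)$, see \cite{vv}.

Milovanov \cite{mil} developed a space-bounded version of this theory, and we use his definitions. The value $\CD^s(A)$ is the least length of a deterministic program that decides membership in $A$ in space $s$, and $\CD^s(x):=\CD^s(\{x\})$. A \emph{sampler} for $P$ is a program that tosses fair coins and outputs each $x$ with probability exactly $P(x)$. So it halts with probability $1$, but its running time is not restricted. The value $\C^m(P)$ is the least length of a sampler for $P$ that uses space at most $m$ on every run.

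Programs run on a universal machine that simulates any other machine with $O(1)$ extra program bits and a constant factor in space. The output tape is write-only and is not counted. Oracle queries are written in the working memory.

\begin{theorem}[\cite{mil}]\label{th:mil}
For some polynomial $r$ and constant $c$ the following holds. Whenever $P$ gives positive probability to a string $x$ of length $n$, and $m$ is any space bound, some set $A\ni x$ satisfies
$$\CD^{r(m+n)}(A)\le \C^m(P)+c\log(m+n),\qquad |A|\le n^c/P(x).$$
\end{theorem}

\subsection{The Space Cost of the Replacement}
Theorem~\ref{th:mil} is the reason why the space-bounded theory may ignore distributions. But it gives the set more memory than the distribution. Is this necessary? And if the extra memory is withheld, do sets become slightly worse or much worse? For symmetry of information, another basic tool, space $m+O(n)$ is known to suffice \cite{bgrs}.

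Call a function $r$ \emph{admissible} if it is non-decreasing and space-constructible, $r(n)\ge n$, and $r(2n)=O(r(n))$. Call a distribution \emph{flat} if it is uniform on a finite set. Consider two statements about simulation.
\begin{itemize}
\item[$(\mathrm N_r)$] $\NSPACE(n)\subseteq\DSPACE(r(n))$.
\item[$(\mathrm B_r)$] For every probabilistic machine with linear space (and no time bound), some language in $\DSPACE(r(n))$ contains all inputs accepted with probability at least $2/3$ and no input accepted with probability at most $1/3$.
\end{itemize}
Both hold for $r(n)=n^2$, see \cite{savitch,bcp}. The second implies the first, because a probabilistic machine can repeat random guesses until they succeed \cite{gill}. For $r(n)=n$, whether $(\mathrm N_r)$ holds is Kuroda's problem on linear bounded automata \cite{kuroda}. Here is our main result.

\begin{theorem}\label{th:main}
Let $r$ be admissible, and let $\mathcal P$ be either the class of flat distributions or the class of all distributions. The following statements are equivalent.

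\textup{(a)} $(\mathrm N_r)$ holds (for flat distributions), respectively $(\mathrm B_r)$ holds (for all distributions).

\textup{(b)} There is a constant $c$ such that for all $P\in\mathcal P$, all $m$ and all $x$ of length $n\ge2$ with $P(x)>0$, some set $A\ni x$ satisfies
$$\CD^{c\,r(m+n)}(A)\le \C^m(P)+c\log(m+n),\qquad |A|\le n^c/P(x).$$

\textup{(c)} There is a constant $c$ such that for all such $P$, $m$ and $x$,
$$\CD^{c\,r(m+n)}(x)\le \C^m(P)-\log P(x)+c\log(m+n).$$

\textup{(d)} There are $\varepsilon>0$ and $c$ such that the following holds for all large $n$. For every $P\in\mathcal P$ on $\{0,1\}^n$ with $\C^n(P)\le2\log n$ and $H(P)\le\varepsilon n$, some set $T\subseteq\{0,1\}^n$ satisfies
$$\CD^{c\,r(n)}(T)\le c\,r(n),\qquad P(T)\ge |T|\,2^{-n}+n^{-c}.$$
\end{theorem}

So Theorem~\ref{th:mil} holds with quadratic space, and any admissible bound $o(n^2)$ in it would improve Savitch's theorem. For flat distributions it holds with linear space exactly when $\NSPACE(n)=\DSPACE(n)$.

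Statement (c) says that the optimality deficiency of a distribution is non-negative up to a logarithmic term. Statement (d) looks far weaker than (b). It asks only that some set, even a rather complex one, notice that a very simple distribution of small entropy is not uniform on $\{0,1\}^n$. This answers our second question.

\begin{corollary}\label{cor:gap}
Assume that \textup{(b)} fails for an admissible $r$ and one of the two classes $\mathcal P$. Then for all $\varepsilon>0$ and $c\ge1$ there are infinitely many $n$ with a distribution $P\in\mathcal P$ on $\{0,1\}^n$ such that $\C^n(P)\le2\log n$, $H(P)\le\varepsilon n$, and with $P$-probability at least $1-2n^{-c}$ a string $x$ satisfies
$$\CD^{c\,r(n)}(A)+\log|A|>n-(c+2)\log n\quad\text{for every finite }A\ni x.$$
\end{corollary}

Thus for each admissible space bound there are just two possibilities. Either sets match distributions with logarithmic precision, or some data have an excellent probabilistic explanation while no set explains them noticeably better than $\{0,1\}^n$.

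\subsection{Related Work}
The absence of a time bound matters. A sampler that halts on \emph{every} sequence of coins works in exponential time. (This is a real restriction: such a sampler cannot even choose uniformly among three strings.) A recent preprint \cite{openai} shows that acceptance probabilities of polynomial-time logspace machines can be approximated in logarithmic space. With this result and padding, the argument of Subsection~\ref{sec:easy} replaces these restricted samplers by sets in linear space. Our proofs do not use \cite{openai}.

The substance of Theorem~\ref{th:main} is the way back to (a). Recognizing the \emph{exact} support of a sampler obviously requires simulating nondeterminism. But the set in (b) may be much larger than the support, and no way to find its program is given.

Allender et al.\ \cite{abkmr} use sets of complex strings as tests that break a generator built from a function, and conclude that the function has a short description. Those descriptions have polynomial length, which hides the difference between $n$ and $n^2$. The closest tool we know is the low-space version of the Shaltiel--Umans generator \cite{su} due to Doron, Pyne, Tell and Williams \cite{dptw}, where a table of $2^\ell$ bits gets a description of length $\poly(\ell)$. We need length $O(\ell)$ and space $O(\ell)$, so that all descriptions can be tried. Lemma~\ref{lem:main} achieves this for generators with output length $O(\ell)$.

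Its proof combines the shifts and strides of \cite{su}, Trevisan's extractor \cite{trevisan} and the halving algorithm \cite{littlestone}. Intermediate tables are kept only in compressed form, as in \cite{iw,dptw}. Trying all programs and checking local consistency of their answers was used for time-bounded machines in \cite{prz}, following \cite{ch}. For machines without a time bound we need a different check, given in Section~\ref{sec:cert}.

\section{Proof of Theorem \ref{th:main}}
We freely use the fact that a program of length $O(s)$ can be run with space limit $s$ on inputs of length $O(s)$, with loops detected by a counter, in space $O(s)$.

\subsection{The easy implications}\label{sec:easy}
\begin{proof}[Proof of \textup{(a)}$\Rightarrow$\textup{(b)}]
If $\C^m(P)\ge n$, take $A=\{x\}$. If $P(x)\le2^{-n}$, take $A=\{0,1\}^n$. Otherwise let $g$ be a shortest sampler for $P$ with space $m$.

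For flat $P$, let $A$ consist of the $n$-bit strings that $g$ can output. Then $|A|\le1/P(x)$. The set of triples $(g,y,1^m)$ such that $g$ can output $y$ in space $m$ belongs to nondeterministic linear space. So, given $g$, $m$ and $n$, we can decide $A$ in space $O(r(m+n))$.

For general $P$, choose $k\le n$ with $2^{-k}\le P(x)<2^{-k+1}$. Consider the machine that on input $(g,y,1^k,1^m)$ runs $g$ with space limit $m$ exactly $2^{k+10}$ times, and accepts if $y$ appears at least $768$ times. By Chebyshev's inequality it accepts with probability at least $2/3$ if $P(y)\ge2^{-k}$, and at most $1/3$ if $P(y)\le2^{-k-1}$. Let $A$ consist of the $n$-bit strings $y$ for which this input belongs to the language given by $(\mathrm B_r)$. Then $x\in A$ and $|A|\le2^{k+1}\le4/P(x)$. A program for $A$ needs only $g$, $k$, $m$ and $n$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}$\Rightarrow$\textup{(c)}]
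The case $\C^m(P)\ge n$ is trivial. Otherwise specify $x$ by $n$, a program for $A$, and the position of $x$ in $A\cap\{0,1\}^n$.
\end{proof}

\begin{proof}[Proof of \textup{(c)}$\Rightarrow$\textup{(d)}]
Take $\varepsilon=1/4$. By Markov's inequality, $-\log P(x)\le n/2$ with probability at least $1/2$. For large $n$ all such $x$ have $\CD^{s}(x)\le2n/3$, where $s=c\,r(2n)$. Let $T$ be the set of $n$-bit strings $y$ such that some program of length at most $2n/3$ accepts $y$, and no other $n$-bit string, within space $s$. Then $P(T)\ge1/2$, $|T|\le2^{2n/3+1}$ and $\CD^{O(r(n))}(T)=O(\log n)$.
\end{proof}

\subsection{Main lemma}
We identify a Boolean function with its table. A string is \emph{$k$-simple relative to $T$} if some program of length at most $k$, with oracle $T$ and space $k$, computes its $i$-th bit from $i$ for every $i$.

\begin{lemma}\label{lem:main}
Fix integers $c\ge1$ and $K\ge100$. For all large $\ell$ and $n=K\ell$ there is $d\le50\ell$ such that every $w\colon\{0,1\}^\ell\to\{0,1\}$ defines an injective map $G^w\colon\{0,1\}^d\to\{0,1\}^n$ with the following properties.

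\textup{(a)} One algorithm, given $c$, $K$, $\ell$, computes $G^w$ with non-adaptive queries to $w$ in space $O(\ell)$ and time $2^{O(\ell)}$. These constants do not depend on $K$.

\textup{(b)} If $T\subseteq\{0,1\}^n$ and $\Pr_z[G^w(z)\in T]\ge|T|2^{-n}+n^{-c}$, then $w$ is $O(n)$-simple relative to $T$.
\end{lemma}

We apply this generator to a table that certifies the behavior of a machine $M$ on all inputs of one length. A \emph{correct answer} for an input is the one required by $(\mathrm N_r)$ or $(\mathrm B_r)$. In the second case both answers are correct if the acceptance probability lies strictly between $1/3$ and $2/3$.

\begin{lemma}\label{lem:cert}
Let $M$ be a nondeterministic or probabilistic machine with linear space. There is an integer $b\ge1$ such that for all large $\nu$ and $\ell=b\nu$ there are functions $w_\sigma\colon\{0,1\}^\ell\to\{0,1\}$, indexed by $\sigma\in\{0,1\}^\ell$, with the following properties.

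\textup{(a)} A deterministic linear-space \emph{checker}, given an input of length $\nu$ and any oracle $w\colon\{0,1\}^\ell\to\{0,1\}$, either refuses or gives a correct answer. It never refuses an oracle $w_\sigma$.

\textup{(b)} A probabilistic linear-space algorithm halts with probability $1$ on every input $(\sigma,i)$. For all but a $2^{-\nu}$ fraction of $\sigma$, and all $i$, it outputs $w_\sigma(i)$ with error probability at most $2^{-2^\nu}$. If $M$ is nondeterministic, it makes no errors for any $\sigma$.
\end{lemma}

\begin{proof}[Proof of \textup{(d)}$\Rightarrow$\textup{(a)} from Lemmas \ref{lem:main} and \ref{lem:cert}]
Let $\varepsilon$ and an integer $c$ be as in (d). Let $M$ be the machine to be simulated; it is nondeterministic if $\mathcal P$ is the class of flat distributions. For a large input length $\nu$ take $\ell$ and $w_\sigma$ from Lemma~\ref{lem:cert}. Apply Lemma~\ref{lem:main} with exponent $c+1$ and a large constant $K$. Put $n=K\ell$ and $n'=n+\ell$.

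Let $P_0$ be the distribution of the $n'$-bit string $(\sigma,G^{w_\sigma}(z))$ for uniform $\sigma$ and $z$. By injectivity it is flat, and $H(P_0)\le51\ell$. Let $P$ be the distribution obtained when the queries to $w_\sigma$ are answered by the algorithm of Lemma~\ref{lem:cert}(b). Its sampler is a fixed machine given $K$ and $\nu$, and uses space $O(\ell)$ with a constant independent of $K$. Hence $\C^{n'}(P)\le2\log n'$ if $K$, and then $\nu$, are large enough.

If $M$ is nondeterministic then $P=P_0$, so $P$ is flat. Otherwise the sampler deviates from the ideal output with probability at most $2^{-\nu}+2^{O(\ell)-2^\nu}\le2^{1-\nu}$. In both cases, provided $K\ge52/\varepsilon$,
$$H(P)\le51\ell+1+n'2^{1-\nu}\le52\ell\le\varepsilon n'.$$
So (d) gives a set $T$ with $\CD^{c\,r(n')}(T)\le c\,r(n')$ and
$$P_0(T)-|T|2^{-n'}\ge (n')^{-c}-2^{1-\nu}\ge n^{-c-1}.$$
By averaging, for some $\sigma$ the function $w_\sigma$ and the set $\{y\mid(\sigma,y)\in T\}$ satisfy the assumption of Lemma~\ref{lem:main}(b). Replace the oracle by $\sigma$ and the program for $T$. We see that $w_\sigma$ has an ordinary program whose length and space are at most $c'r(\nu)$, for a constant $c'$.

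Now we can simulate $M$ on an input of length $\nu$. Try all programs of length at most $c'r(\nu)$. Use each one as an oracle for the checker, with space limit $c'r(\nu)$ and with value $0$ whenever it does not return a bit. Output the first answer of the checker. Such an answer exists, it is correct, and the space used is $O(r(\nu))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
For a program $p$, let $A_p$ be the set of $n$-bit strings that it accepts within space $c\,r(n)$. Let $T$ be the union of all $A_p$ with $|p|\le n$ and $|A_p|\le2^{n-|p|}n^{-c-2}$. Then $|T|2^{-n}\le(n+1)n^{-c-2}\le n^{-c}$ and $\CD^{O(r(n))}(T)=O(\log n)$. Every $n$-bit string outside $T$ satisfies the required inequality. By Theorem~\ref{th:main}, statement (d) fails. Its negation, for $\varepsilon$ and a large enough constant, gives infinitely many $n$ and $P$ with $P(T)\le2n^{-c}$.
\end{proof}

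\section{Proof of Lemma \ref{lem:main}}
The generator has two layers. The second layer turns the test $T$ into $O(n)$-bit descriptions of strings of polynomial length. The first layer produces such strings as ``windows'' on a low-degree extension of $w$. Short descriptions of windows are then used twice: to predict the next window, and to store it.

\subsection{Strings of polynomial length}
\begin{lemma}\label{lem:short}
Fix integers $b,c\ge1$. For large $n$ and $1\le e\le b\log n$ there is $d_0=O(\sqrt n\log^2n)$ such that for every $n_1\le n$ there is a map
$$\NW\colon\{0,1\}^{2^e}\times\{0,1\}^{d_0}\to\{0,1\}^{n_1}$$
with the following properties. It is uniformly computable in space $O(d_0)$ with non-adaptive queries to its first argument. If $T'\subseteq\{0,1\}^{d_0+n_1}$ and
$$\Pr_y[(y,\NW(u,y))\in T']\ge|T'|2^{-d_0-n_1}+n^{-c}/2,$$
then $u$ is $O(n)$-simple relative to $T'$.
\end{lemma}
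This is Trevisan's construction with suitable parameters. Its proof is in the Appendix.

\subsection{The generator}
Let $h$ be the least power of two with $h\ge n$. Put
$$D=h^2,\qquad W=h^5,\qquad q=h^{12},\qquad t=\lceil\ell/\log h\rceil.$$
Let $F$ be the field with $q$ elements and $E$ its extension of degree $t$, identified with $F^t$ by a basis. Then $\lambda:=\log|E|=12\ell+O(\log n)$, and $\lambda<h$. Fix a generator $\alpha$ of the group $E^*$ and put $\beta_j=\alpha^{2^j}$ for $0\le j\le\lambda$. The fields and $\alpha$ can be found by exhaustive search in space $O(\ell)$.

Embed $\{0,1\}^\ell$ in $F_0^t$, where $F_0$ consists of the first $h$ elements of $F$, and extend $w$ by zeros to $F_0^t$. Let $f\colon E\to F$ be the polynomial that agrees with $w$ on $F_0^t$ and has degree less than $h$ in each of the $t$ coordinates. Its total degree is less than $D$. Lagrange's formula evaluates $f$ in space $O(\ell)$ with oracle $w$.

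A \emph{line} is a pair $L=(x,v)\in E^2$. We write $L(\tau)=x+\tau v$ for $\tau\in F$, and $\gamma L=(\gamma x,\gamma v)$ for $\gamma\in E$. If $L$ is uniformly random, its points $L(\tau)$ are uniform and pairwise independent, and $\gamma L$ is uniform for every $\gamma\ne0$. The \emph{window} $S_j(L)$ is the table with $W$ rows and $q$ columns whose entries are
$$f(\beta_j^{\,i}L(\tau)),\qquad 0\le i<W,\quad\tau\in F.$$
Each row is a polynomial in $\tau$ of degree less than $D$.

Let $\Xi$ consist of the first $h^{c+10}$ elements of $E$. A pair of lines $\omega=(L',L'')$ defines the lines $L_\xi=L'+\xi L''$ for $\xi\in\Xi$. For random $\omega$ they are uniform and pairwise independent. Let $U(\omega)$ be the concatenation of the windows $S_j(L_\xi)$ for all $j$ and $\xi$, padded to length $2^e$ with $e=O(\log n)$. Define
$$G^w(\omega,y)=\bigl(\omega,\ y,\ \NW(U(\omega),y)\bigr),$$
where $n_1=n-4\lambda-d_0$. This map is injective, and its seed has length $4\lambda+d_0\le50\ell$ for large $\ell$. Bits of $U(\omega)$ are computed on demand. Apart from the arithmetic in $E$, the evaluation of $f$ and the seed, the space is $o(\ell)$. This proves (a).

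\subsection{Reconstruction}
Let $T$ be as in (b). Below all programs have oracle $T$.

\medskip\noindent\emph{Step 1: almost all windows are simple.}
For at least an $n^{-c}/2$ fraction of $\omega$, the string $U(\omega)$ and the set $T'=\{z\mid(\omega,z)\in T\}$ satisfy the assumption of Lemma~\ref{lem:short}. For these $\omega$ the string $U(\omega)$ is $O(n)$-simple relative to $T$, since $\omega$ can be included in the program. Selecting a window or a column from $U(\omega)$ costs $O(\log n)$ more bits.

Call a line $L$ \emph{good} if all windows $S_j(L)$ and all their columns are $k$-simple. We choose $k=O(n)$, with $k\ge n$, so that all $L_\xi$ are good for the above $\omega$. For large $n$ we have $k\le h^2$.

Suppose that a fraction $\mu>0$ of lines are not good. By Chebyshev's inequality, all $L_\xi$ are good with probability at most $1/(\mu|\Xi|)$. Hence
\begin{equation}\label{eq:good}
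\mu\le2n^c/|\Xi|\le h^{-9}.
\end{equation}

From now on, let every program of length at most $k$ \emph{describe} a string of any prescribed length. Its $i$-th bit is the output on $i$, or $0$ if no bit is returned within space $k$. Every $k$-simple string is described by such a program.

\medskip\noindent\emph{Step 2: predicting a value.}
For $a_0,\dots,a_{i-1}\in F$ with $i<W$, consider the programs of length at most $k$ that describe a word in $F^W$ beginning with these symbols. Let $\pi(a_0,\dots,a_{i-1})$ be the next symbol proposed by the largest number of them. (In all votes, ties go to the least symbol.) When $\pi$ predicts the successive symbols of a word, each mistake at least halves the number of consistent programs. So on a $k$-simple word it makes at most $k$ mistakes.

Fix $j$ and write $\beta=\beta_j$. For random $x\in E$, the word $(f(\beta^ix))_{i<W}$ is a column of the window $S_j$ of a random line. So for random $x$ and $i$, the rule $\pi$ mispredicts its $i$-th symbol with probability at most $h^{-9}+k/W\le2h^{-3}$. The point $z=\beta^ix$ is uniform and independent of $i$. Therefore
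$$\Pr_{z,i}\bigl[\pi\bigl(f(\beta^{-i}z),\dots,f(\beta^{-1}z)\bigr)\ne f(z)\bigr]\le2h^{-3}.$$
For a word of length $W$, let $\Pi$ be the most frequent value of $\pi$ on its suffixes of lengths $0,\dots,W-1$. With oracle access to the word, $\Pi$ is computable in space $O(n)$. Call $z$ \emph{$j$-wrong} if $\Pi(f(\beta^{-W}z),\dots,f(\beta^{-1}z))\ne f(z)$. For such $z$ at least half of the votes are wrong. Hence the fraction of $j$-wrong points is at most $4h^{-3}\le1/(8D)$.

\medskip\noindent\emph{Step 3: moving a window.}
Call a line $L$ \emph{$j$-reliable} if $L(\tau)$ is $j$-wrong for at most $q/(4D)$ values of $\tau$. By Chebyshev's inequality,
\begin{equation}\label{eq:rel}
\Pr_L[L\text{ is not $j$-reliable}]\le8D/q\le h^{-9}.
\end{equation}

Assume that $\beta_j^WL$ is $j$-reliable. We claim that each entry of $S_j(\beta_jL)$ is computable in space $O(n)$ with oracle access to $S_j(L)$. Only the last row $\tau\mapsto f(\beta_j^WL(\tau))$ is new. Applying $\Pi$ to the columns of $S_j(L)$ gives this row with at most $q/(4D)$ errors. Split $F$ into $q/D$ blocks of size $D$. At least three quarters of the blocks contain no error. To compute an entry, interpolate it from each block and take the most frequent result.

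A window does not fit in space $O(n)$, but a program describing it does. Given a procedure for the entries of a table, we can try all programs of length at most $k$ and compare them with the table entry by entry. We keep the first that describes it, or an arbitrary one if there is none. This gives two operations on programs, both working in space $O(n)$.
\begin{itemize}
\item \emph{Shift} turns a program for $S_j(L)$ into a program for $S_j(\beta_jL)$. It succeeds if $\beta_j^WL$ is $j$-reliable and $\beta_jL$ is good.
\item \emph{Doubling} turns programs for $S_j(L)$ and $S_j(\beta_j^WL)$ into a program for $S_{j+1}(L)$, which consists of every second row of these two tables. It succeeds if $L$ is good.
\end{itemize}
The new program again has length and space at most $k$, and it does not call the old ones. So the space does not grow with the number of operations.

\medskip\noindent\emph{Step 4: reaching almost every point.}
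Suppose that we have a program for $S_0(L)$, where $L=(x,v)$, and an integer $s$ with $0\le s<2^\lambda-1$. Put $L^{(j)}=\alpha^{s\bmod2^j}L$. For $j=0,\dots,\lambda-1$ we pass from $S_j(L^{(j)})$ to $S_{j+1}(L^{(j+1)})$ as follows. First, make one shift if the $j$-th binary digit of $s$ is $1$. Now we have a program for $S_j(L^{(j+1)})$. Keep a copy of it, make $W$ more shifts, and apply doubling. After the last round we read $f(\alpha^sx)$ from $S_\lambda(\alpha^sL)$.

There are at most $\lambda(W+2)<2h^6$ operations. Each has at most two conditions of success. Each condition concerns a line $\gamma L$, where $\gamma\ne0$ does not depend on $L$. Add the conditions that $L$ is good and $x\ne0$. By \eqref{eq:good} and \eqref{eq:rel}, for every $s$ a random $L$ violates some condition with probability at most
$$4h^6\cdot h^{-9}+2^{-\lambda}\le5h^{-3}.$$
Hence there is a good line $L=(x,v)$ with $x\ne0$ for which the procedure is correct for all but a $5h^{-3}$ fraction of $s$.

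Take $x$ and a program for $S_0(L)$ as advice; this is $O(n)$ bits. Every nonzero $z\in E$ equals $\alpha^sx$ for exactly one $s$, which can be found by search. So in space $O(n)$ we compute a function $\tilde f\colon E\to F$ that differs from $f$ on a fraction at most $6h^{-3}\le1/(3D)$ of points.

\medskip\noindent\emph{Step 5: removing the errors.}
Fix distinct nonzero $\tau_1,\dots,\tau_D\in F$. For every $z$, at least two thirds of all $v\in E$ satisfy $\tilde f(z+\tau_iv)=f(z+\tau_iv)$ for all $i$. For these $v$, interpolation gives $f(z)$. So a majority vote over all $v$ computes $f$, and hence $w$, in space $O(n)$. Lemma~\ref{lem:main} is proved. \qed

\section{Proof of Lemma \ref{lem:cert}}\label{sec:cert}
Include the input in the configuration of $M$. Then all computations on inputs of length $\nu$ take place in one graph with states $1,\dots,N$, where $N=2^{b'\nu}$ for an integer constant $b'\ge1$. State $1$ is acceptance and state $2$ is rejection. Each state $u\ge3$ has two successors $u'$ and $u''$, possibly equal, computable in linear space. Invalid configurations lead to state $2$. Put $\ell=5\log N$. The tables below are padded to $2^\ell=N^5$ bits.

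\subsection{Nondeterministic machines}
Let $\delta(u)$ be the distance from $u$ to state $1$, or $N$ if there is no path. For all $\sigma$ let $w_\sigma$ be the table of $\delta$. The checker verifies that its oracle lists numbers in $\{0,\dots,N\}$ with
$$\delta(1)=0,\qquad\delta(2)=N,\qquad\delta(u)=\min\{N,\,1+\delta(u'),\,1+\delta(u'')\}\quad(u\ge3).$$
In any such table, $\delta(u)<N$ exactly when state $1$ is reachable from $u$. So the checker can read off the answer.

Nondeterministic linear space is closed under complement \cite{imm,sze}. Hence both ``$w_\sigma(i)=0$'' and ``$w_\sigma(i)=1$'' can be verified in this class: guess the distance and verify its upper and lower bounds. We may assume that all branches of the two verifiers halt. Run them in turn with random guesses until one accepts. This algorithm halts with probability $1$ and never errs.

\subsection{Probabilistic machines}
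Here a computation may last about $2^N$ steps, so approximate consistency of acceptance probabilities at neighboring states proves nothing. We certify instead the elimination of states one by one. This process needs no subtractions \cite{gth} and is stable under small relative errors \cite{oc}.

\medskip\noindent\emph{The chain.}
Put $\rho=2^{-2N}$. States $1$ and $2$ are absorbing. From $u\ge3$ the chain makes a step of $M$ with probability $1-\rho$. Otherwise an \emph{interruption} occurs, and the chain goes to a uniformly random state with probability $\rho$ and to state $2$ with probability $1-\rho$. A step can be sampled in space $O(\log N)$. All transition probabilities from $u\ge3$ are at least $2^{-5N}$.

Absorption in state $1$ after an interruption has probability at most $\rho$. From any state where acceptance is possible, $M$ accepts within $N$ steps with probability at least $2^{-N}$. So $M$ spends expected time at most $N2^N$ in such states, and interruptions destroy accepting runs of total probability at most $\rho N2^N$. Thus, for large $N$, the probability of absorption in state $1$ is within $0.01$ of the acceptance probability of $M$.

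For $2\le k\le N$, $u\ge3$ and $v\le k$, let $p_k(u,v)$ be the probability that, starting from $u$, the first state in $\{1,\dots,k\}$ visited at a positive time is $v$. Then $2^{-5N}\le p_k(u,v)<1$, and $p_N$ is the array of transition probabilities. For $k\ge3$ we have $p_{k-1}=\Phi_k(p_k)$, where
$$\Phi_k(a)(u,v)=a(u,v)+\frac{a(u,k)\,a(k,v)}{\sum_{v'<k}a(k,v')}\qquad(v<k).$$

\medskip\noindent\emph{The table.}
We round with a random shift, as in \cite{sz}. Read $\sigma$ as an integer below $N^5$ and consider the grid
$$\Gamma_\sigma=\bigl\{(j+\sigma N^{-5})N^{-3}2^{-e}\ \bigm|\ N^3\le j<2N^3,\ 1\le e\le5N+1\bigr\}\subset(0,1),$$
where $j$ and $e$ are integers. Let $a_k(u,v)$ be the largest point of $\Gamma_\sigma$ not exceeding $p_k(u,v)$. With $\kappa=1+2N^{-3}$ we have $p_k/\kappa\le a_k\le p_k$. The table $w_\sigma$ lists all $a_k(u,v)$ as binary fractions with $7N$ digits.

\medskip\noindent\emph{The checker.}
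Call two positive arrays \emph{close} if all ratios of corresponding entries lie in $[\kappa^{-2},\kappa^2]$. The checker verifies that the arrays $a_k$ in its oracle are positive, that $a_N$ is close to $p_N$, and that $a_{k-1}$ is close to $\Phi_k(a_k)$ for $3\le k\le N$. If so, it accepts exactly when $a_2(u,1)>a_2(u,2)$, where $u$ is the initial configuration for its input.

After clearing denominators, each test involves sums of at most $N$ integers with $O(N)$ digits and a constant number of multiplications. So it takes space $O(\log N)$. Every $w_\sigma$ passes, because for it $\kappa^{-2}p_{k-1}\le\Phi_k(a_k)\le\kappa p_{k-1}$.

Now consider any oracle that passes. For a positive array $a$ with rows $3,\dots,N$ and columns $1,\dots,k$, take the chain that moves from $i$ to $v$ with probability proportional to $a(i,v)$. Let $R(a)$ be the ratio of its probabilities of absorption in $1$ and in $2$, starting from $u$. We use two properties of $R$.

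First, $R(\Phi_k(a))=R(a)$. Indeed, $\Phi_k$ commutes with rescaling of rows, and for a stochastic array it just skips the visits to $k$ at positive times.

Second, the forest formula for absorption probabilities \cite[Chapter~6, \S3]{fw} states that
$$R(a)=\frac{\sum_{\varphi\in\mathcal F_1}\prod_{i=3}^Na(i,\varphi(i))}{\sum_{\varphi\in\mathcal F_2}\prod_{i=3}^Na(i,\varphi(i))}.$$
Here $\mathcal F_v$ is the set of maps $\varphi\colon\{3,\dots,N\}\to\{1,\dots,k\}$ without cycles or fixed points whose iterations take $u$ to $v$. So for close arrays the values of $R$ differ by a factor at most $\kappa^{4N}$.

Consequently $R(a_2)=a_2(u,1)/a_2(u,2)$ differs from $R(p_N)$ by a factor at most $\kappa^{4N^2}\le\exp(8/N)<1.5$. If $M$ accepts with probability at least $2/3$, then $R(p_N)>1.9$. If it accepts with probability at most $1/3$, then $R(p_N)<1/1.9$. So the answer is correct, and (a) is proved.

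\medskip\noindent\emph{Computing the table.}
Put $\zeta=N^{-8}/8$. Call $\sigma$ \emph{bad} if a point of $\Gamma_\sigma$ is within a factor $1+\zeta$ of some $p_k(u,v)$. The grids are disjoint, and distinct points of their union differ by a factor at least $1+N^{-8}/2>(1+\zeta)^2$. So each triple $(k,u,v)$ makes at most one $\sigma$ bad. The fraction of bad $\sigma$ is at most $N^{-2}\le2^{-\nu}$.

To find $a_k(u,v)$, we compare $p=p_k(u,v)$ with every $\theta\in\Gamma_\sigma$, stored as a pair $(j,e)$. In space $O(\log N)$ we can toss a coin with probability of heads $p$, by running the chain, and a coin with probability of heads $\theta$. Toss both until they differ; this happens with probability $1$. The odds that the first coin then shows heads are
$$\frac{p(1-\theta)}{\theta(1-p)}.$$
If $\sigma$ is not bad, these odds are at least $1+\zeta$ when $p>\theta$, and at most $1/(1+\zeta)$ when $p<\theta$. By Hoeffding's inequality, the majority of $N^{18}$ such trials errs with probability $\exp(-\Omega(N^2))$. There are $O(N^4)$ grid points, so for large $N$ the total error is at most $2^{-N}\le2^{-2^\nu}$. This proves (b). \qed

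\section*{Open question}
Suppose that flat distributions can be replaced by sets in linear space. Does the same follow for all distributions? By Theorem~\ref{th:main}, this asks whether $\NSPACE(n)=\DSPACE(n)$ implies $(\mathrm B_r)$ for $r(n)=n$.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:short}]
We apply the Nisan--Wigderson generator \cite{nw} to an encoding of $u$, as in \cite{trevisan}. The decoding follows \cite{stv}, with exhaustive search in place of algebraic algorithms.

\medskip\noindent\emph{Construction.}
Put $\eta=n^{-c-1}/2$ and $B=4\eta^{-3}$. Let $Q$ be the least power of two with $Q-1\ge10\cdot2^eeB^2$, so that $Q=\poly(n)$. View $u$ as a function on $\{0,1\}^e$ and let $\hat u\colon\mathbb F_Q^e\to\mathbb F_Q$ be its multilinear extension. The encoding of $u$ is the Boolean function
$$\bar u(x,a)=\Tr(a\,\hat u(x)),\qquad x\in\mathbb F_Q^e,\ a\in\mathbb F_Q,$$
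where $\Tr$ is the trace to $\mathbb F_2$. Its argument has $e'=(e+1)\log Q=O(\log^2n)$ bits.

Take a field $Z$ of characteristic $2$ with $\sqrt n\le|Z|<2\sqrt n$, and let $I$ consist of its first $e'$ elements. The seed $y$ is indexed by $I\times Z$, so $d_0=O(\sqrt n\log^2n)$. Let $J_1,\dots,J_{n_1}\subseteq I\times Z$ be the graphs over $I$ of the first $n_1$ affine functions $Z\to Z$. Any two of them share at most one element. The $i$-th bit of $\NW(u,y)$ is $\bar u(y|_{J_i})$. It is computable in space $O(d_0)$.

\medskip\noindent\emph{From the test to a predictor.}
Replace the output bits by random ones, one at a time, starting from the last. For some $i$, replacing the $i$-th bit decreases the probability of $T'$ by at least $\eta$. Consider the following rule. Given $y$ and the first $i-1$ true bits, choose the remaining bits at random. Output the chosen $i$-th bit if the resulting string is in $T'$, and its negation otherwise. This rule finds $\bar u(y|_{J_i})$ with probability at least $1/2+\eta$.

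Fix the random bits and the seed bits outside $J_i$ so that this bound is preserved. Each earlier output bit now depends on at most one bit of $y|_{J_i}$, at a computable position, so two bits describe it. We obtain a function $g$ that is $O(n)$-simple relative to $T'$ and agrees with $\bar u$ on a fraction at least $1/2+\eta$ of arguments. Put
$$\Lambda(x)=\bigl\{v\in\mathbb F_Q\ \bigm|\ \Pr_a[g(x,a)=\Tr(av)]\ge1/2+\eta/2\bigr\}.$$
Parseval's identity gives $|\Lambda(x)|\le\eta^{-2}$. By averaging, $\hat u(x)\in\Lambda(x)$ for at least an $\eta$ fraction of $x$.

\medskip\noindent\emph{Decoding.}
Choose at random distinct nonzero $\tau_0,\tau_1\in\mathbb F_Q$ and independent uniform $x_0,x_1\in\mathbb F_Q^e$. For $z\in\{0,1\}^e$ let $\gamma_z$ be the curve of degree at most $2$ with $\gamma_z(0)=z$, $\gamma_z(\tau_0)=x_0$ and $\gamma_z(\tau_1)=x_1$. For fixed $z$, this curve is uniform among the curves of degree at most $2$ with value $z$ at $0$, and it is independent of $\tau_0$. Its values at nonzero arguments are uniform and pairwise independent.

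A \emph{candidate} for $z$ is a univariate polynomial $\psi$ of degree at most $2e$ such that $\psi(\tau)\in\Lambda(\gamma_z(\tau))$ for at least $\eta(Q-1)/2$ nonzero $\tau$. By Chebyshev's inequality, $\hat u\circ\gamma_z$ is a candidate except with probability at most $4/(\eta(Q-1))$.

There are fewer than $B$ candidates. Indeed, two of them agree in at most $2e$ points. So the graphs of $B$ candidates would cover at least
$$B\eta(Q-1)/2-eB^2>\eta^{-2}(Q-1)$$
pairs $(\tau,v)$ with $\tau\ne0$ and $v\in\Lambda(\gamma_z(\tau))$, which is more than exist. Hence some candidate other than $\hat u\circ\gamma_z$ takes the value $\hat u(x_0)$ at $\tau_0$ with probability at most $2eB/(Q-1)$.

The two error probabilities sum to less than $2^{-e}$. So one choice of $\tau_0,\tau_1,x_0,x_1$ works for all $z$. Include it and $\hat u(x_0)$ in the program; this takes $O(\log^2n)$ bits. To compute $u(z)$, try all polynomials of degree at most $2e$, find the candidate $\psi$ with $\psi(\tau_0)=\hat u(x_0)$, and output $\psi(0)$. This needs space $O(\log^2n)$ in addition to the space for $g$. So $u$ is $O(n)$-simple relative to $T'$.
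\end{proof}

\end{document}
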